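# When is inference for a Lévy process a deconvolution problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the jump distribution of a Lévy process, computed from low-frequency data, converge at rates familiar from deconvolution. We ask whether the two kinds of data are actually interchangeable. The process is the sum of a known symmetric $\alpha$-stable part and a compound Poisson part with known rate and unknown jump distribution. The deconvolution data are single jumps observed with the same stable noise. For jumps of bounded size, with no smoothness assumption, each sample can be converted into the other, with vanishing total variation error and a constant-factor change in sample size, if and only if $1\le\alpha<2$. We identify the best factors. For $\alpha<1$ conversion fails because the Lévy model is nonlinear, and sufficient smoothness restores it. For $\alpha=2$ it fails because multiple jumps mask the tails. The number of increments needed to reproduce $n$ deconvolution observations is then $n\,3^{(1+o(1))\log n/\log\log n}$ for bounded jumps, $n^{\nu+o(1)}$ with an explicit $\nu\in(1,2)$ for jump densities within a factor two of a centred normal density, and $n^{2+o(1)}$ under an exponential moment bound.

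*Keywords:* Comparison of experiments; Deconvolution; Empirical characteristic function; Jump diffusion; Le Cam deficiency; Lévy process; Stable law.

## 1. Introduction

When a Lévy process is recorded at fixed intervals its jumps are not seen individually. Each increment contains a random number of them, together with noise from the rest of the process. Recovering the jump distribution therefore resembles deconvolution, where each observation is one draw from an unknown distribution plus noise. Much of the methodology for low-frequency data is built on this resemblance.

Chen, Delaigle and Hall (2010) studied the sum of a drift, a symmetric stable process and a compound Poisson process. They concluded that the jump distribution is exactly as hard to estimate, in an information-theoretic sense, as the signal distribution in deconvolution. Their evidence was that the optimal rates for the distribution function and the density agree with deconvolution rates such as those of Fan (1991).

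Agreement of rates leaves the underlying question open. It concerns particular losses and particular classes, and has to be proved afresh for each new problem. Moreover the rates are typically logarithmic, and a logarithmic rate cannot distinguish $n$ observations from $n^2$. The definitive comparison is Le Cam's. How many increments are needed to manufacture, without knowing the jump distribution, a dataset that is indistinguishable from $n$ deconvolution observations, and conversely? If the answer is $O(n)$ in both directions, then estimators, tests, confidence sets and lower bounds all pass between the two models.

We answer this question when the noise distribution and the Poisson rate are known and the jumps have light tails. For the class of all jump distributions on a bounded interval, the answer is as follows.

| Stable index | Increments needed to reproduce $n$ deconvolution observations |
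|---|---|
| $0<\alpha<1$ | more than any constant multiple of $n$, and at most $n(\log n)^{C}$ |
| $1\le\alpha<2$ | $(\kappa_1+o(1))\,n$, where $\kappa_1<\infty$ is the largest ratio of Fisher informations |
| $\alpha=2$ | $n\,3^{(1+o(1))\log n/\log\log n}$ |

The first two rows have counterparts in the opposite direction. Thus the models are interchangeable precisely when the process has infinite variation and no Brownian part. The positive result extends to symmetric normal inverse Gaussian and Student noise. For stable noise with $1<\alpha<2$ it also extends to jumps with a bounded exponential moment. With Gaussian noise and unbounded jumps, on the other hand, the gap becomes polynomial. In a neighbourhood of Merton's (1976) model we find its exact exponent.

The positive result is not a routine linearisation. Without smoothness the characteristic function of the jumps cannot be estimated uniformly, and it enters the Lévy model through an exponential. We show that when $\alpha\ge1$ and the jumps are bounded, analytic continuation fixes this function slightly beyond the highest frequency at which the data are informative. The nonlinearity is then invisible. The argument rests on the divergence of a logarithmic integral, in the manner of classical quasi-analyticity (Koosis, 1988). For $\alpha<1$ the nonlinearity survives in the limit experiment, although the Fisher informations of the two models remain comparable.

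The link with deconvolution has been developed, for particular estimation problems, by Belomestny and Reiss (2006), Gugushvili (2009), Neumann and Reiss (2009), Nickl and Reiss (2012) and Kappus (2014). The work closest to ours is that of Trabs (2015). He obtained score operators, local limit experiments and information bounds for deconvolution and for Lévy processes of finite variation. Those limits are taken along fixed paths, whereas conversion requires an approximation that is uniform over the whole class. Mariucci (2016) proved equivalence with white noise for high-frequency and continuous observation, where jumps can be isolated. We know of no earlier comparison, in deficiency, of low-frequency Lévy data with deconvolution data.

Several tools are borrowed. We use Nussbaum's (1996) equivalence theorem and the sample-splitting device that accompanies it, and the comparison of linear Gaussian experiments in the manner of Hansen and Torgersen (1974). Our preliminary estimator is of the minimum distance type used by Neumann and Reiss (2009). The scale $\log n/\log\log n$ appears in Jung and Gao's (2026) comparison of total variation and Hellinger distances between Gaussian mixtures. For bounded jumps and Gaussian noise we follow their scheme of truncating a Hermite expansion and matching moments.

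Section 2 sets out the two models and the conversion procedure. Section 3 states and discusses the results, and the Appendix contains the proofs.

## 2. Model and methodology

### 2.1. Lévy and deconvolution models

An increment of the Lévy process, and a deconvolution observation, are distributed respectively as

$$X=W+Z_1+\cdots+Z_N,\qquad Y=W+Z_1. \tag{2.1}$$

The variables on the right are independent. The count $N$ is Poisson with mean $\lambda>0$, each $Z_j$ has distribution $F$ and characteristic function $\chi$, and $W$ has density $g$ and characteristic function $\gamma$. Put $\pi_j=e^{-\lambda}\lambda^j/j!$ and $\Pi_F=\sum_{j\ge0}\pi_jF^{*j}$. Then $X$ and $Y$ have densities

$$p_F=g*\Pi_F,\qquad q_F=g*F,$$

and characteristic functions $\gamma e^{\lambda(\chi-1)}$ and $\gamma\chi$.

In the model of Chen et al. (2010), $\gamma(t)=\exp(-c|t|^\alpha)$ and $X$ also contains a drift. As in their Theorem 3.4, we hold the drift, the noise distribution and $\lambda$ fixed, and so may take the drift to be zero. The unknown $F$ ranges over a class $\mathcal F$ with at least two members.

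Let $\mathcal L_n$ and $\mathcal D_n$ be the experiments consisting of $n$ independent copies of $X$ and of $Y$. The deficiency of $\mathcal L_m$ relative to $\mathcal D_n$ is

$$\operatorname{def}(\mathcal L_m,\mathcal D_n)=\inf_{\mathsf K}\sup_{F\in\mathcal F}\operatorname{TV}\big(\mathsf K p_F^{\otimes m},\,q_F^{\otimes n}\big).$$

Here $\mathsf K$ ranges over Markov kernels, and TV is the largest difference between the probabilities of an event. We define $\operatorname{def}(\mathcal D_m,\mathcal L_n)$ in the same way. The models are *interchangeable* if, for some $C$, both deficiencies tend to zero when $m=\lceil Cn\rceil$.

The Fisher informations at $F$, in the direction of a signed measure $h$ of total mass zero, are

$$I_L(F,h)=\lambda^2\int\frac{(p_F*h)^2}{p_F},\qquad I_D(F,h)=\int\frac{(g*h)^2}{q_F}.$$

Define

$$\kappa_1=\sup\frac{I_D(F,h)}{I_L(F,h)},\qquad \kappa_2=\sup\frac{I_L(F,h)}{I_D(F,h)}, \tag{2.2}$$

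where the suprema are over $F\in\mathcal F$ and nonzero $h$ in the linear span of $\{F_1-F_2:F_1,F_2\in\mathcal F\}$.

We shall use three convex classes of jump distributions:

- $\mathcal B(M)$, all distributions on $[-M,M]$, where $M>0$;
- $\mathcal M(\tau)$, all densities lying between $\frac12\varphi_{\tau^2}$ and $2\varphi_{\tau^2}$, where $\tau>0$ and $\varphi_v$ is the $N(0,v)$ density;
- $\mathcal T(a,K)$, all $F$ with $\int e^{a|z|}dF(z)\le K$, where $a>0$ and $K>1$.

**Remark 1** (*Unknown jump rate*). Members of $\mathcal B(M)$ and $\mathcal T(a,K)$ may have an atom at zero. In these classes $\lambda$ is therefore only an upper bound for the rate of nonzero jumps, which is unknown. The corresponding model for $Y$ is the atomic deconvolution model of van Es, Gugushvili and Spreij (2008).

### 2.2. Generalisation of the noise distribution

Our positive result does not require stability. We assume that

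$$\begin{gathered}W=V^{1/2}\xi,\ \text{ where } V>0 \text{ and } \xi\sim N(0,1)\text{ are independent};\quad E|W|^\eta<\infty\text{ for some }\eta>0;\\ \text{and }\Psi=-\log\gamma\text{ satisfies }\Psi'(t)\asymp t^{\alpha-1}\text{ for }t\ge1,\text{ where }0<\alpha\le2.\end{gathered} \tag{2.3}$$

The symbol $\asymp$ means that the ratio is bounded away from zero and infinity. Under (2.3), $g$ and $\gamma$ are positive, even, and decreasing on $[0,\infty)$.

The tails of the noise will be required to dominate those of the jumps in one of two ways. For some positive constants and all $x,y$, either

$$g(x+y)\le Ae^{A|y|}g(x)\quad\text{and}\quad\mathcal F\subset\mathcal B(M), \tag{2.4}$$

or

$$g(x+y)\le A(1+|y|)^Bg(x)\quad\text{and}\quad\mathcal F\subset\mathcal T(a,K). \tag{2.5}$$

Every symmetric stable law satisfies (2.3). If $\alpha<2$ then $g(x)\asymp(1+|x|)^{-1-\alpha}$, so the conditions on $g$ in (2.4) and (2.5) both hold, with $B=1+\alpha$. Student laws satisfy both conditions, and symmetric normal inverse Gaussian laws satisfy the one in (2.4). For these two families $\alpha=1$. Adding an independent centred normal variable to any of these examples preserves the conditions on $g$ and changes $\alpha$ to 2. Purely Gaussian noise satisfies neither (2.4) nor (2.5).

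### 2.3. Converting one sample into the other

The conversion has the same three steps in either direction.

1. Use about $n/\log n$ observations to find $\widehat F\in\mathcal F$ whose fitted characteristic function is close to the empirical one.
2. Transform the remaining observations into a Gaussian regression that is linear in $F-\widehat F$.
3. Apply a linear contraction, add independent Gaussian noise, and transform the result into a sample from the other model.

The main issue is whether the regression in the second step can be taken to be linear. The procedure is meant as a device for transferring theory, and we make no claim about its computational cost.

## 3. Theoretical properties

### 3.1. Cases where the models are interchangeable

**Theorem 3.1.** *Assume (2.3) and one of the following:*

*(a) $\alpha\ge1$ and (2.4) holds;*

*(b) $\alpha>1$ and (2.5) holds;*

*(c) (2.5) holds and, for some $C_1$ and some $\beta>2+\alpha(1+B)$, each $F\in\mathcal F$ satisfies $|\chi(t)-F(\{0\})|\le C_1(1+|t|)^{-\beta}$ for all $t$.*

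*Then $\kappa_1<\infty$ and $\kappa_2\le\lambda+\lambda^2$, and for every sequence $m=m(n)$,*

$$\liminf m/n>\kappa_1\ \Longrightarrow\ \operatorname{def}(\mathcal L_m,\mathcal D_n)\to0, \tag{3.1}$$

$$\liminf m/n>\kappa_2\ \Longrightarrow\ \operatorname{def}(\mathcal D_m,\mathcal L_n)\to0. \tag{3.2}$$

*If $\mathcal F$ is convex then the constants are exact: the conclusion of (3.1) implies $\liminf m/n\ge\kappa_1$, and that of (3.2) implies $\liminf m/n\ge\kappa_2$.*

The proof is in Appendices A.1 and A.2. In cases (a) and (b) the jump distribution may be discrete or singular. For distributions with no atom at zero, the smoothness condition in (c) is the ordinary smoothness assumption of Chen et al. (2010). For stable noise with $\alpha\le1$ any $\beta>5$ suffices. We have not tried to minimise this threshold.

Composing a decision rule with the conversion kernel gives the following consequence.

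**Corollary 3.1** (*Transfer of risks*). *Under the conditions of Theorem 3.1, fix $C>\max(\kappa_1,\kappa_2)$. There is a sequence $\epsilon_n\to0$ such that, in every decision problem about $F$ with loss in $[0,1]$, the minimax risks $\mathcal R$ over randomised rules satisfy*

$$\mathcal R(\mathcal L_{\lceil Cn\rceil})\le\mathcal R(\mathcal D_n)+\epsilon_n,\qquad \mathcal R(\mathcal D_{\lceil Cn\rceil})\le\mathcal R(\mathcal L_n)+\epsilon_n.$$

The loss may depend on $n$. For example, it may indicate whether an estimation error exceeds a given multiple of a rate. Hence, for any target and any metric, a minimax rate in probability of the form $n^{-\theta}(\log n)^{\theta'}$ holds in one model if and only if it holds in the other. The kernel depends on neither the loss nor the true $F$, so simultaneous guarantees over subclasses of $\mathcal F$, such as adaptivity, also transfer.

### 3.2. The case $\alpha<1$

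Theorem 3.1 might suggest that comparable Fisher informations are all that is needed. The next result shows that they are not.

**Theorem 3.2.** *Let $W$ be symmetric stable with $0<\alpha<1$, and let $\mathcal F=\mathcal B(M)$. Then $\kappa_1$ and $\kappa_2$ are finite, but for every $C>0$,*

$$\liminf_{n\to\infty}\operatorname{def}(\mathcal L_{\lceil Cn\rceil},\mathcal D_n)>0,\qquad \liminf_{n\to\infty}\operatorname{def}(\mathcal D_{\lceil Cn\rceil},\mathcal L_n)>0.$$

*Both deficiencies tend to zero if $Cn$ is replaced by $n(\log n)^{C'}$, with $C'$ sufficiently large.*

The obstruction comes from jump densities that oscillate at the frequency where $\gamma$ equals $n^{-1/2}$. Along a one-parameter family of these, both models converge to Gaussian shift experiments. The means lie on a straight line for deconvolution and on an exponential curve for the Lévy process. Neither limit can reproduce the other, whatever the two noise levels. Details are in Appendix A.3.

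### 3.3. The case $\alpha=2$

Here the process is a jump diffusion. Fix $\epsilon_0\in(0,\frac12)$, and let $m^*(n)$ be the least $m$ for which $\operatorname{def}(\mathcal L_m,\mathcal D_n)\le\epsilon_0$.

**Theorem 3.3.** *Let $W\sim N(0,\sigma^2)$, where $\sigma>0$.*

*(i) If $\mathcal F=\mathcal B(M)$ then $m^*(n)=n\,3^{(1+o(1))\log n/\log\log n}$.*

*(ii) If $\mathcal F=\mathcal M(\tau)$ then $m^*(n)=n^{\nu+o(1)}$, where*

$$\nu=\frac{\operatorname{artanh}\rho}{\operatorname{artanh}\rho-\operatorname{artanh}(\rho/2)}\in(1,2),\qquad \rho=\frac{\sigma}{(\sigma^2+\tau^2)^{1/2}}. \tag{3.3}$$

*(iii) If $\mathcal F=\mathcal T(a,K)$ then $m^*(n)=n^{2+o(1)}$.*

The proof is in Appendix A.4. The leading terms depend on neither $\lambda$ nor $\epsilon_0$. In case (ii), $\nu$ is about $1.72$ when $\tau=\sigma$ and $1.95$ when $\tau=3\sigma$.

The lower bounds arise from tests between two jump distributions. In case (iii), for example, and for each $\epsilon>0$, there are pairs that $n$ deconvolution observations separate and $n^{2-\epsilon}$ increments do not. With Gaussian noise, deconvolution data are very informative about their own tails, where few observations are expected. In the Lévy model that region is filled by sums of several ordinary jumps.

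This does not contradict the rates of Chen et al. (2010), which concern other decision problems. It shows that the agreement they found does not extend to all such problems. By Theorem 3.1(b), adding any small, known, non-Gaussian symmetric stable component to $W$ restores interchangeability in all three classes.

Theorems 3.1–3.3 together give the following characterisation.

**Corollary 3.2.** *For symmetric $\alpha$-stable noise and $\mathcal F=\mathcal B(M)$, the Lévy and deconvolution models are interchangeable if and only if $1\le\alpha<2$.*

### 3.4. Why the drift is held fixed

Suppose that (2.3) holds, $\mathcal F=\mathcal B(M)$, and $X$ contains an unknown drift $b$, while $Y$ is as in (2.1). Then no polynomial number of increments reproduces $\mathcal D_n$.

To see this, fix $j\ge2$. Let $k$ be a smooth function supported in $[-M,M]$, with integral 1 and vanishing moments of orders $1,\dots,j-1$. Put $k_T(x)=Tk(Tx)$, $T=n^{1/8}$ and $d=n^{-1/3}$. Let $F_0$ be uniform on $[-M,M]$, and for $0\le s\le1$ take $b_s=-sd$ and $F_s=F_0-sd\lambda^{-1}k_T'(x)\,dx$. These are distributions for large $n$, because $dT^2\to0$.

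The density $p_s$ of $X$ satisfies $\partial_sp_s=d(p_s'-p_s'*k_T)$. Taylor's formula therefore gives

$$\|p_1-p_0\|_1\le d\,\|g'-g'*k_T\|_1=O(T^{-j}).$$

On the other hand $\|q_{F_1}-q_{F_0}\|_1\asymp n^{-1/3}$. So $\mathcal D_n$ separates the two endpoints, while $o(n^{j/8})$ increments do not, and $j$ is arbitrary.

## Appendix. Proofs

### A.1. Preliminary results

The letters $C$ and $c_0$ denote positive constants that may change from line to line. They depend only on the noise, $\lambda$ and the constants defining $\mathcal F$. Whenever $\delta$ appears it is sufficiently small, and $L=\log(1/\delta)$. We write $\hat\mu(t)=\int e^{itx}d\mu(x)$ and $H^2(r,r')=\int(\sqrt r-\sqrt{r'})^2$. Recall that $\operatorname{TV}(r^{\otimes n},r'^{\otimes n})$ is at most $\sqrt n\,H(r,r')$, and tends to 1 if $nH^2(r,r')\to\infty$.

Put $J(v,r)=\int v^2/r$. By the Cauchy–Schwarz inequality, $J$ is subadditive in the pair $(v,r)$ and does not increase when both arguments are convolved with a probability measure. For an integer $j\ge1$,

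$$\lambda^jv*\Pi_F=\sum_{i\ge j}\frac{i!\,\pi_i}{(i-j)!}\,v*F^{*(i-j)},\qquad p_F\ge\sum_{i\ge j}\pi_i\,(g*F^{*j})*F^{*(i-j)}.$$

Consequently

$$J(\lambda^jv*\Pi_F,\,p_F)\le E(N^{2j})\,J(v,\,g*F^{*j}). \tag{A.1}$$

Taking $j=1$ and $v=g*h$ shows that $\kappa_2\le\lambda+\lambda^2$.

Suppose now that (2.4) or (2.5) holds. Let $w(y)$ be the factor multiplying $g(x)$ there, and in the case of (2.4) put $a=A$. The norm $\|\mu\|_a=\int e^{a|y|}d|\mu|(y)$ is submultiplicative under convolution. It is therefore bounded, uniformly in $F\in\mathcal F$, on $F$, on $\Pi_F$ and on the convolution inverse $\Pi_F^{-1}=e^\lambda\sum_j(-\lambda)^jF^{*j}/j!$. Since $g(x)/w(y)\le g(x-y)\le w(y)g(x)$ and $w(y)\le Ce^{a|y|}$, we have

$$g*|\mu|\le C\|\mu\|_a\,g,\qquad J(v*\mu,g)\le C\|\mu\|_a^2\,J(v,g),\qquad p_F\asymp q_F\asymp g. \tag{A.2}$$

The second relation uses Minkowski's inequality, and the lower bounds in the third use Jensen's. As $g*h=(p_F*h)*\Pi_F^{-1}$, it follows that $\kappa_1<\infty$.

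Finally, assume only (2.3). If $\mu$ has total variation at most $C$ and $\sup\gamma|\hat\mu|\le\delta$, then $\gamma|\hat\mu|\le\min(\delta,C\gamma)$. Fourier inversion and Plancherel's identity give

$$\|g*\mu\|_\infty+\|g'*\mu\|_\infty+\|g*\mu\|_2\le C\delta L^{2/\alpha}. \tag{A.3}$$

For distributions $F,F_0$ with characteristic functions $\chi,\chi_0$, put $D(F,F_0)=\sup_t\gamma(t)|\chi(t)-\chi_0(t)|$.

**Lemma A.1** (*Preliminary estimator*). *Assume (2.3) and $\mathcal F\subset\mathcal T(a,K)$. From $m$ observations in either model one can construct $\widehat F$, taking countably many values in $\mathcal F$, such that $D(F,\widehat F)\le C(\log m/m)^{1/2}$ with probability tending to 1, uniformly in $F\in\mathcal F$.*

*Proof.* Let $\phi_F$ be the characteristic function of an observation and $\hat\phi$ its empirical version. Put $d_m=(\log m/m)^{1/2}$. By Hoeffding's inequality, with probability tending uniformly to 1, $|\hat\phi-\phi_F|\le 6d_m$ on the grid $\{j/m:0\le j\le m^2\}$. Choose a sequence in $\mathcal F$ that is dense for the maximum of $|\phi_F-\phi_{F'}|$ over the grid. Let $\widehat F$ be its first member within $7d_m$ of $\hat\phi$ on the grid, or its first member if there is none.

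Let $u$ be the Fourier transform of $F-\widehat F$. Put $U=u$ in the deconvolution model and $U=e^{\lambda u}-1$ in the Lévy model. On the event above, $\gamma|U|\le Cd_m$ on the grid. The function $U$ is bounded and Lipschitz, with uniform constants, and $\gamma$ is decreasing with $\gamma(m)=O(1/m)$. Comparing each $t\in[0,m]$ with the grid point to its left, and using symmetry, we obtain $\gamma|U|\le Cd_m$ on the whole line. This settles the deconvolution case.

In the Lévy case, $|U|\le\frac12$ on the interval where $\gamma\ge2Cd_m$. Since $u$ is continuous and $u(0)=0$, on that interval $\lambda u$ is the principal logarithm of $1+U$, and so $\lambda|u|\le2|U|$. Off the interval use $|u|\le2$. ∎

**Lemma A.2** (*Relative error*). *Assume (2.3), and (2.4) or (2.5). Let $\|\mu\|_a\le C$ and $\sup\gamma|\hat\mu|\le\delta$. Under (2.4) suppose also that $\mu$ is supported in $[-2M,2M]$. Then*

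$$|g*\mu|+|g'*\mu|\le\delta\Lambda\,g,\qquad\text{where }\ \Lambda=\begin{cases}e^{C\sqrt L}&\text{under (2.4)},\\ CL^{B+2/\alpha}&\text{under (2.5)}.\end{cases}$$

*In particular, $|g'|\le Cg$.*

*Proof.* Choose $v$ with $P(V\le v-1)>0$. Then $\gamma(t)\ge c_0e^{-(v-1)t^2/2}$, so Fourier inversion gives $|\varphi_v^{(j)}*\mu|\le C\delta$ for $j=0,1$. Write $g=g_1*\varphi_v+g_2$, where

$$g_1=E(\varphi_{V-v};V\ge2v)\le\sqrt2\,g,\qquad g_2=E(\varphi_V;V<2v).$$

Since $E(V^{-1})=\int_0^\infty t\gamma(t)\,dt<\infty$, we have $|g_2(x)|+|g_2'(x)|\le Ce^{-x^2/(8v)}$. Hence

$$|g_2^{(j)}*\mu|+|\varphi_v^{(j)}*\mu|\le C\,\mathcal E,$$

where $\mathcal E(x)=e^{-x^2/(16v)}$ under (2.4) and $\mathcal E(x)=e^{-a|x|}$ under (2.5). In both cases $w\mathcal E^{1/2}$ is bounded and integrable, and $g\ge g(0)/w$.

Define $R>0$ by $\mathcal E(R)=\delta^2$, so that $R\asymp\sqrt L$ or $R\asymp L$, respectively. For $|x|\le R$, (A.3) gives $|g^{(j)}*\mu|\le C\delta L^{2/\alpha}w(R)\,g$. For $|x|>R$ we have $|g_2^{(j)}*\mu|\le C\delta\mathcal E^{1/2}\le C\delta g$, and

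$$|g_1*\varphi_v^{(j)}*\mu|\le Cg\int w\min(\delta,\mathcal E)\le C\delta R\,w(R)\,g.$$

These bounds prove the first claim, since $2/\alpha\ge1$. For the second, take $\mu$ to be a fixed small point mass at zero. ∎

The next lemma is the step at which $\alpha=1$ becomes critical.

**Lemma A.3** (*The quadratic term*). *Under the conditions of Theorem 3.1, let $F,F_0\in\mathcal F$ satisfy $D(F,F_0)\le\delta$, and put $u=\chi-\chi_0$. Then $\sup\gamma|u|^2\le C\delta\omega$, where in cases (a), (b) and (c), respectively,*

$$\omega=e^{-c_0L},\qquad \omega=\exp(-c_0L^{1-1/\alpha}),\qquad \omega=L^{-\beta/\alpha}.$$

*Proof.* Since $\gamma|u|\le\delta$ and $|u|\le2$, it suffices to show that at each $t\ge0$ either $|u(t)|\le C\omega$ or $\gamma(t)\le\delta\omega$. Define $T>0$ by $\gamma(T)=\delta$, so that $T^\alpha\asymp L$. By (2.3),

$$|u(t)|\le\exp\{-c_0T^{\alpha-1}(T-|t|)\}\qquad(|t|\le T), \tag{A.4}$$

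$$\gamma(t)\le\delta\exp(-c_0T^{\alpha-1}s)\qquad(t\ge T+s,\ 0\le s\le T). \tag{A.5}$$

*Case (a).* We may assume $u\not\equiv0$. The function $u$ is entire, and $|u(z)|\le2e^{M|\Im z|}$. Therefore $U(z)=T^{-\alpha}\log|u(Tz)/2|$ is subharmonic. Because $\alpha\ge1$,

$$U(z)\le MT^{1-\alpha}|\Im z|\le M|\Im z|.$$

On the real line, (A.4) gives $U(x)\le-c_0(1-|x|)_+$. In each half-plane, $U(z)-M|\Im z|$ is subharmonic and bounded above, and so lies below the Poisson integral of this boundary bound. That is, for nonreal $z$,

$$U(z)\le|\Im z|\left\{M-\frac{c_0}{\pi}\int_{-1}^1\frac{1-|s|}{|z-s|^2}\,ds\right\}.$$

At $z=1$ the integral diverges. By Fatou's lemma it tends to infinity as $z\to1$. Hence there is $r\in(0,1)$, not depending on $u$ or $T$, such that $U(z)\le-|\Im z|$ whenever $|z-1|\le2r$.

For real $x$ with $|x-1|\le r$, averaging over the circle of radius $r$ about $x$ gives $U(x)\le-2r/\pi$. Together with (A.4), this shows that $|u(t)|\le2e^{-c_0L}$ for $0\le t\le(1+r)T$. For larger $t$ apply (A.5) with $s=rT$.

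*Case (b).* For $t\le T-1$ use (A.4), and for $t\ge T+1$ use (A.5). For the remaining $t$, note that $u$ is analytic and bounded by $2K$ in the strip $|\Im z|<a$. On $[T-3,T-2]$ it is bounded by $e^{-c_0T^{\alpha-1}}$. Slit the strip along that segment. The harmonic measure of the slit, seen from $[T-1,T+1]$, is at least some $\theta>0$, which by translation invariance does not depend on $T$. The two-constants theorem (Ransford, 1995) gives $|u(t)|\le2K\exp(-\theta c_0T^{\alpha-1})$ there.

*Case (c).* For $t\le T/2$, (A.4) gives $|u(t)|\le e^{-c_0L}$. For $t>T/2$, the smoothness assumption gives $|u(t)-u(T/2)|\le CT^{-\beta}$. ∎

### A.2. Proof of Theorem 3.1

The bounds for $\kappa_1$ and $\kappa_2$ were proved in Appendix A.1. We use the following case of Theorem 1.1 of Nussbaum (1996). Let $f$ range over the densities on $[0,1]$ that are at least $\frac12$ and have Lipschitz constant at most 1. Then both deficiencies between a sample of size $m$ from $f$, and observation of $2\sqrt{mf}$ in standard Gaussian white noise on $[0,1]$, tend to zero as $m\to\infty$.

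*Step 1: Linearisation.* Lemma A.1, applied to $\lceil n/\log n\rceil$ observations, has error bound $\delta_n=Cn^{-1/2}\log n$. For $F_0\in\mathcal F$ let

$$\mathcal U(F_0)=\{F\in\mathcal F:D(F,F_0)\le\delta_n\}.$$

All bounds in Steps 1 and 2 are uniform in $F_0$ and in $F\in\mathcal U(F_0)$. Put $h=F-F_0$. Apply Lemma A.2 to $h$, and then, using Lemma A.3, to $h*h$. This gives

$$|g*h|+|g'*h|\le n^{-1/2+o(1)}g,\qquad |g*h*h|\le o(n^{-1/2})\,g. \tag{A.6}$$

For the second bound we used $\log\{1/(\delta_n\omega)\}\asymp\log n$ and $\omega\Lambda\log n\to0$. The latter is immediate in cases (a) and (b). In case (c) it is the condition $\beta/\alpha>1+B+2/\alpha$.

Expanding the convolution exponential,

$$p_F=p_{F_0}+\lambda p_{F_0}*h+g*h*h*\mu,\qquad \mu=\Pi_{F_0}*\sum_{j\ge2}\frac{\lambda^j}{j!}h^{*(j-2)},$$

where $\|\mu\|_a\le C$. Let $r_F$ denote either $p_F$ or $q_F$, and write $r_0=r_{F_0}$. Define the score $s_h$ to be $\lambda(p_{F_0}*h)/p_{F_0}$ or $(g*h)/q_{F_0}$ accordingly. By (A.2), (A.6) and $|g'|\le Cg$,

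$$|r_F-(1+s_h)r_0|\le o(n^{-1/2})\,g,\qquad |s_h|+|s_h'|\le n^{-1/2+o(1)},\qquad \int s_hr_0=0. \tag{A.7}$$

*Step 2: Gaussian approximation.* Let $m\asymp n$. We claim that, on $\mathcal U(F_0)$, both deficiencies between $r_F^{\otimes m}$ and observation of

$$\sqrt m\,s_h\sqrt{r_0}\quad\text{in standard white noise on }\mathbb R \tag{A.8}$$

tend to zero.

The set $\mathcal I=\{g\ge n^{-1/4}\}$ is an interval, and

$$\int_{\mathcal I^c}g\le2n^{-1/8}+P(|W|>n^{1/8})=O(n^{-c_0}).$$

Extend $s_h$ from $\mathcal I$ continuously by constants, and subtract its mean under $r_0$. Call the result $\tilde s$. By (A.7),

$$\int(\tilde s-s_h)^2r_0=o(n^{-1}),\qquad H^2\{r_F,(1+\tilde s)r_0\}=o(n^{-1}).$$

We may therefore replace $r_F$ by $(1+\tilde s)r_0$, and $s_h$ in (A.8) by $\tilde s$.

Let $G_0$ be the distribution function of $r_0$. Applying $G_0$ to the data produces a sample from $f=1+\tilde s\circ G_0^{-1}$. This density is uniformly within $n^{-1/2+o(1)}$ of 1, and its Lipschitz constant is at most $n^{-1/4+o(1)}$. So Nussbaum's theorem applies, with one class of densities serving for all $F_0$. Subtract the known function $2\sqrt m$ from the white noise observation. The mean becomes

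$$2\sqrt m\,(\sqrt f-1)=\sqrt m\,(f-1)+o(1),$$

uniformly on $[0,1]$. The map $v\mapsto(v\circ G_0)\sqrt{r_0}$ is unitary from $L^2[0,1]$ onto $L^2(\mathbb R)$, and takes $f-1$ to $\tilde s\sqrt{r_0}$. This proves the claim.

*Step 3: Conversion.* The mean in (A.8) is linear in $h$, and its squared norm is $mI_L(F_0,h)$ or $mI_D(F_0,h)$. Take $\kappa$ with $\kappa_1<\kappa<\liminf m/n$. Consider the linear map that sends the mean for $\lceil\kappa n\rceil$ increments to the mean for $n$ deconvolution observations. By (2.2) it is well defined and has norm at most 1, so it extends to a contraction $S$ on $L^2(\mathbb R)$. Apply $S$ to the first white noise observation, and add independent centred Gaussian noise with covariance $\mathrm{Id}-SS^*$. The result has exactly the distribution of the second.

Combined with Step 2, this gives for each $F_0$ a kernel that converts $\lceil\kappa n\rceil$ increments into $n$ deconvolution observations, with error $o(1)$ uniformly in $F_0$ and $F\in\mathcal U(F_0)$. For large $n$ there are $\lceil n/\log n\rceil$ further increments. Compute $\widehat F$ from these and use the kernel for $F_0=\widehat F$. The two subsamples are independent and $P\{F\in\mathcal U(\widehat F)\}\to1$ uniformly, so (3.1) follows. Exchanging the models proves (3.2).

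*Step 4: Exactness.* Let $\mathcal F$ be convex. Every direction in (2.2) is then a multiple of some $h=F_1-F_2$ with $F_1,F_2\in\mathcal F$. Given $F\in\mathcal F$, consider the two distributions $F+n^{-1/2}(F_j-F)$, $j=1,2$. By the expansion in Step 1, (A.2) and dominated convergence, $4nH^2$ for this pair converges to $I_L(F,h)$ in one model and to $I_D(F,h)$ in the other.

Suppose that $m/n\to\kappa<\infty$ along a subsequence. The Hellinger affinities of the pair in $\mathcal L_m$ and $\mathcal D_n$ converge to $e^{-\kappa I_L/8}$ and $e^{-I_D/8}$. Affinity cannot decrease under a Markov kernel, and it is uniformly continuous in total variation. Thus $\operatorname{def}(\mathcal L_m,\mathcal D_n)\to0$ forces $\kappa I_L(F,h)\ge I_D(F,h)$. Hence $\kappa\ge\kappa_1$. The argument for $\kappa_2$ is the same. ∎

### A.3. Proof of Theorem 3.2

Condition (2.5) holds, so $\kappa_1$ and $\kappa_2$ are finite. By Lemmas A.1 and A.2 and (A.2), $m$ observations from either model give an $\widehat F$ for which, with probability tending uniformly to 1,

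$$|q_F-q_{\widehat F}|+|p_F-p_{\widehat F}|\le m^{-1/2}(\log m)^Cg.$$

Here we used the fact that $p_F-p_{\widehat F}$ is the convolution of $q_F-q_{\widehat F}$ with a measure of bounded norm $\|\cdot\|_a$. Sampling from the fitted density proves the last assertion of the theorem. It remains to prove the lower bounds.

*Step 1: A one-parameter family.* Fix $\alpha'\in(\alpha,1)$. Choose an even probability density $k$ on $[-M,M]$ such that

$$\hat k\ge0,\qquad \hat k(t)+|\hat k'(t)|\le Ce^{-|t|^{\alpha'}}.$$

The self-convolution of an even Gevrey density of order in $(1,1/\alpha')$, supported in $[-M/2,M/2]$, has these properties. Define $T>0$ by $\gamma(T)=n^{-1/2}$. For $|\theta|\le\frac12$, let $F_\theta$ have density

$$k(x)\big[1+\theta\{\cos Tx-\hat k(T)\}\big].$$

Its characteristic function is $\hat k+\theta u_T$, where

$$u_T(t)=\tfrac12\hat k(t-T)+\tfrac12\hat k(t+T)-\hat k(T)\hat k(t).$$

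Write $p_\theta$ and $q_\theta$ for the corresponding densities of the data. Neither $p_0$ nor $q_0$ depends on $n$. Put

$$v_\theta=2e^{-\lambda}\sum_{j\ge1}\frac{(\lambda\theta/2)^j}{j!}k^{*j},\qquad\text{so that}\qquad \hat v_\theta=2e^{-\lambda}\big(e^{\lambda\theta\hat k/2}-1\big).$$

We claim that, in $L^2\{(1+x^2)dx\}$,

$$\sqrt n\,(q_\theta-q_0)-\theta k(x)\cos Tx\to0,\qquad \sqrt n\,(p_\theta-p_0)-v_\theta(x)\cos Tx\to0. \tag{A.9}$$

By Plancherel's identity and symmetry, it is enough to prove $L^2(0,\infty)$ convergence of the Fourier transforms and their derivatives. The transforms of $q_\theta-q_0$ and $p_\theta-p_0$ are $\theta\gamma u_T$ and $\gamma e^{\lambda(\hat k-1)}(e^{\lambda\theta u_T}-1)$, and $\gamma'(t)=-c\alpha t^{\alpha-1}\gamma(t)$. For $t=T+s>0$,

$$\sqrt n\,\gamma(t)\le e^{c|s|^\alpha},\qquad (1+t^{\alpha-1})|u_T(t)|+|u_T'(t)|\le Ce^{-|s|^{\alpha'}}.$$

Near $t=0$ the second bound uses $u_T(0)=0$. For fixed $s$ we have $\sqrt n\,\gamma(t)\to1$, $u_T(t)\to\frac12\hat k(s)$ and $u_T'(t)\to\frac12\hat k'(s)$, while $t^{\alpha-1}$, $\hat k(t)$ and $\hat k'(t)$ tend to zero. The transform of $v(x)\cos Tx$ is $\frac12\hat v(s)+\frac12\hat v(t+T)$, and for $v=k$ or $v_\theta$ the second term is negligible on $t>0$. Dominated convergence in $s$ now proves (A.9).

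*Step 2: Limit experiments.* Let the deconvolution and Lévy sample sizes be asymptotic to $C_Dn$ and $C_Ln$, where $C_D,C_L>0$ are arbitrary. Since $p_0\asymp q_0\asymp(1+|x|)^{-1-\alpha}$, (A.9) also holds in $L^2(1/p_0)$ and $L^2(1/q_0)$.

The variables $\sqrt n\,(p_\theta/p_0-1)$ therefore have uniformly integrable squares under $p_0$. They have mean zero, and by the Riemann–Lebesgue lemma their covariances converge to $\int v_\theta v_{\theta'}/(2p_0)$. The same reasoning applies to $q_\theta$. Lindeberg's theorem and the quadratic expansion of the log likelihood show that the likelihood ratios converge, in finite-dimensional distributions, to those of white noise experiments with means

$$\mu_D(\theta)=\theta k\,\{C_D/(2q_0)\}^{1/2},\qquad \mu_L(\theta)=v_\theta\,\{C_L/(2p_0)\}^{1/2}.$$

On a finite parameter set, such convergence implies that both deficiencies relative to the limit tend to zero (Le Cam, 1986).

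*Step 3: Neither limit reproduces the other.* Suppose that one of the deficiencies in the theorem tends to zero along a subsequence. Call the limit experiment being converted the source, and the other the target. On every finite set of $\theta$, the power function of a test in the target can be approximated arbitrarily well by that of a test in the source. The source is dominated, so its set of tests is weakly compact. Hence some test in the source has exactly the same power function on $[-\frac12,\frac12]$.

Both $\mu_D$ and $\mu_L$ extend to entire $L^2$-valued functions of $\theta$, because the norm of $k^{*j}$ in $L^2\{(1+x^2)dx\}$ is $O(j)$. The two white noise experiments are thus defined for every real $\theta$. By the Cameron–Martin formula, all their power functions are real analytic in $\theta$. The two power functions above therefore agree on all of $\mathbb R$.

It follows that, for any two real parameter values, the total variation distance in the target is at most that in the source. This distance is a strictly increasing function of the $L^2$ distance between the means. Consequently $\|\mu_L'(\theta)\|_2$ lies, for all real $\theta$, on one side of the positive constant $\|\mu_D'\|_2$.

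However, with $\Phi_\theta=\hat k\,e^{\lambda\theta\hat k/2}$, Plancherel's identity gives

$$c_0\|\Phi_\theta\|_2\le C_L^{-1/2}\|\mu_L'(\theta)\|_2\le C\big(\|\Phi_\theta\|_2+\|\partial_t\Phi_\theta\|_2\big).$$

The left side tends to infinity as $\theta\to+\infty$. The right side tends to zero as $\theta\to-\infty$, by dominated convergence, since $\hat k$ is nonnegative with isolated zeros. This contradiction completes the proof. ∎

### A.4. Proof of Theorem 3.3

Rescale so that $\sigma=1$, and put $\ell_n=\log n/\log\log n$. For two jump distributions $F_0,F_1$ write $h=F_1-F_0$ and $f=g*h$. Let $H_L$ and $H_D$ be their Hellinger distances for one observation in the two models.

For the upper bounds we sample from $q_{\widehat F}$, with $\widehat F$ as in Lemma A.1. The deficiency then tends to zero provided that $nH_D^2\to0$ uniformly over pairs with $D(F_0,F_1)\le\delta=C(\log m/m)^{1/2}$. For such pairs (A.3) gives

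$$\|f\|_\infty+\|f\|_2\le C\delta L. \tag{A.10}$$

For the lower bounds we find pairs that $\mathcal D_n$ separates with error probabilities tending to zero. If also $mH_L^2\to0$, then $\liminf\operatorname{def}(\mathcal L_m,\mathcal D_n)\ge\frac12$. The next lemma controls $H_L$.

**Lemma A.4** (*Masking by multiple jumps*). *Suppose that $F_0$ and $F_1$ both dominate $d$ times Lebesgue measure on $[-d,d]$, where $0<d\le1$. Then for $R\ge2$, with $C$ depending only on $d$ and $\lambda$,*

$$H_L^2\le e^{CR\log R}\|f\|_2^2+C\int_{|x|>R}|f|.$$

*Proof.* Put $F_s=F_0+sh$. Differentiating $\sqrt{p_{F_s}}$ in $s$ gives

$$H_L\le\frac12\int_0^1J(\lambda f*\Pi_{F_s},\,p_{F_s})^{1/2}ds.$$

Split $f$ into its restrictions to $|x|\le R$ and $|x|>R$.

For the first part take $j=\lceil2R/d\rceil$. If $|x|\le R$, then with probability at least $(d^2/j)^j$, $j$ independent draws from $F_s$ all lie within $d/(2j)$ of $x/j$. Hence $g*F_s^{*j}\ge e^{-CR\log R}$ on $[-R,R]$. Now apply (A.1), with $E(N^{2j})\le(Cj)^{2j}$.

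For the second part apply (A.1) with $j=1$. Here $q_{F_s}\ge s(1-s)|f|$, and $\{s(1-s)\}^{-1/2}$ is integrable. ∎

Each pair used below satisfies the hypothesis of the lemma with a fixed $d$. It also satisfies $\int_{|x|>R}|f|\le n^{-3}$ when $R$ is a large constant multiple of $\sqrt{\log n}$. For these pairs, therefore,

$$H_L^2\le e^{o(\ell_n)}\|f\|_2^2+Cn^{-3}. \tag{A.11}$$

We shall use the Hermite functions $\psi_k(x)=(-1)^k(2^kk!)^{-1/2}e^{x^2/2}(d/dx)^ke^{-x^2}$. They form an orthogonal basis of $L^2(\mathbb R)$, with $\|\psi_k\|_2^2=\sqrt\pi$. They satisfy Cramér's bound $|\psi_k|\le1.09$ and, for $|s|<1$, Mehler's formula (Erdélyi et al., 1953, Chapter X):

$$\sum_{k\ge0}s^k\psi_k(x)\psi_k(y)=\frac1{\sqrt{1-s^2}}\exp\left\{-\frac{1-s}{1+s}\frac{(x+y)^2}4-\frac{1+s}{1-s}\frac{(x-y)^2}4\right\}. \tag{A.12}$$

Also, by the binomial series, if $0<z_0\le z_1$ and $k\ge1$ then

$$\text{the coefficient of }s^k\text{ in }\{(1-z_0s)(1-z_1s)\}^{-1/2}\text{ lies in }\big[z_1^k/(2\sqrt k),\ z_1^k\big]. \tag{A.13}$$

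**Case (i).** Write $\|v\|_g^2=\int v^2/g$, and note that $\|v\|_2\le\|v\|_g$. Put $x=y$ in (A.12), divide by $g$ and integrate. For $0\le s<\frac13$ this gives

$$\sum_ks^k\|\psi_k\|_g^2=2\pi\{(1-s)(1-3s)\}^{-1/2}.$$

By (A.13), $c_0k^{-1/2}3^k\le\|\psi_k\|_g^2\le C3^k$.

If $h$ has moments $\mu_j$, then $f=\sum_j(-1)^j\mu_jg^{(j)}/j!$. The functions $g^{(j)}$ are orthogonal for $\|\cdot\|_g$, with squared norms $j!$. So the partial sum $f_k$ over $j\le k$ satisfies

$$\|f-f_k\|_g\le|h|(\mathbb R)\,C^k/\sqrt{k!}. \tag{A.14}$$

*Upper bound.* Choose $k\sim2L/\log L$ so that the right side of (A.14) is at most $\delta$. The function $f_k$ is a linear combination of $\psi_0,\dots,\psi_k$. By (A.10) its coefficients are $O(\delta L)$, and hence $\|f\|_g^2\le C\delta^2L^23^k$. Now $q_{F_0}(x)\ge g(x)e^{-M|x|-M^2/2}$, and $q_{F_0}+q_{F_1}$ has mass at most $\delta^2$ outside $|x|\le C\sqrt L$. Therefore

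$$H_D^2\le\delta^2\,3^k\,e^{C\sqrt L}.$$

For any $\epsilon>0$, this is $o(n^{-1})$ when $m=\lceil n3^{(1+\epsilon)\ell_n}\rceil$.

*Lower bound.* Fix $\epsilon\in(0,\frac12)$. Take $k$ odd with $k\sim(1-\epsilon)\ell_n$, and define $\eta>0$ by $n\eta^23^k=3^{\epsilon\ell_n}$. Then $\eta=n^{-1/2+o(1)}$ and $k!=n^{1-\epsilon+o(1)}$. Write

$$\eta\psi_k=\sum_{j\le k}(-1)^j\mu_jg^{(j)}/j!.$$

Since $k$ is odd, $\mu_0=0$. By orthogonality, $|\mu_j|\le\eta C^k\sqrt{k!}$. Put $\mu_j=0$ for $k<j\le2k$.

Let $h$ be the signed measure on $[-M,M]$ with moments $\mu_0,\dots,\mu_{2k}$ whose density is a polynomial of degree at most $2k$. The $j$th Legendre polynomial is bounded by 1 on $[-1,1]$, and its coefficients have absolute sum at most $3^j$. Expanding in these polynomials shows that the density of $h$ is bounded by $\eta C^k\sqrt{k!}$, which tends to zero. Thus, with $F_0$ uniform on $[-M,M]$, we have $F_1=F_0+h\in\mathcal B(M)$ for large $n$.

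By (A.14) at order $2k$,

$$\|f-\eta\psi_k\|_g\le\eta C^k\{k!/(2k)!\}^{1/2}\le\eta.$$

Hence $\|f\|_2\le C\eta$ and $\|f\|_g^2\ge c_0\eta^2k^{-1/2}3^k$. Both $q_{F_0}$ and $q_{F_1}$ are at most $ge^{M|x|}$. So, with $R$ a large multiple of $\sqrt{\log n}$, we have $\int_{|x|>R}f^2/g\le n^{-3}$ and

$$nH_D^2\ge\tfrac14ne^{-MR}\big(\|f\|_g^2-n^{-3}\big)\to\infty.$$

On the other hand, (A.11) gives $H_L^2\le n^{-1}3^{-(1-2\epsilon+o(1))\ell_n}$. As $\epsilon$ is arbitrary, (i) follows.

**Case (ii).** Now $\rho=(1+\tau^2)^{-1/2}$. For a function $v$ put $\mathsf Av=g*(v\varphi_{\tau^2})$. Let $Z\sim N(0,\tau^2)$ and $Y=W+Z$. Given $Y$, let $Z'$ be an independent draw from the conditional distribution of $Z$. Define

$$Q(v)=\int\frac{(\mathsf Av)^2}{\varphi_{1+\tau^2}}=E\big[E\{v(Z)\mid Y\}^2\big]=E\{v(Z)v(Z')\}.$$

For $F_0,F_1\in\mathcal M(\tau)$ we have $f=\mathsf Av$ with $|v|\le2$. Since $q_{F_0}\asymp q_{F_1}\asymp\varphi_{1+\tau^2}$, it follows that $H_D^2\asymp Q(v)$. Put

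$$z_0=\frac{1-\rho}{1+\rho},\qquad z_1=\frac{(1-\rho)(2+\rho)}{(1+\rho)(2-\rho)},\qquad \zeta^2=\frac1{\rho\tau^2},\qquad v_k(y)=\psi_k(\zeta y).$$

Then $0<z_0<z_1<1$, and $\nu$ in (3.3) equals $\log z_0/\log z_1$. In particular $\nu>1$. Strict convexity of artanh on $(0,1)$ gives $\nu<2$.

The quadratic form $\|\mathsf Av\|_2^2$ has kernel proportional to

$$\exp\left\{-\frac{(y+y')^2}{4\tau^2}-\frac{(y-y')^2}{4\rho^2\tau^2}\right\}.$$

Up to a constant factor, this is (A.12) with $s=z_0$ and arguments $\zeta y,\zeta y'$. Therefore

$$\text{the functions }\mathsf Av_k\text{ are orthogonal in }L^2,\quad\text{and}\quad\|\mathsf Av_k\|_2^2\asymp z_0^k. \tag{A.15}$$

Next, $\zeta(Z+Z')$ and $\zeta(Z-Z')$ are independent centred normal variables, with variances $2(2-\rho^2)/\rho$ and $2\rho$. Taking expectations in (A.12),

$$\sum_ks^kQ(v_k)=\left[\left\{1+s+(1-s)\frac{2-\rho^2}\rho\right\}\{1-s+(1+s)\rho\}\right]^{-1/2}.$$

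The right side is a constant multiple of $\{(1-z_1s)(1-z_0s)\}^{-1/2}$. By (A.13),

$$c_0(k+1)^{-1/2}z_1^k\le Q(v_k)\le Cz_1^k. \tag{A.16}$$

*Upper bound.* Set $v$ equal to zero outside $|y|\le C\sqrt L$. For large $C$ this changes $\|\mathsf Av\|_2$ and $Q(v)^{1/2}$ by at most $\delta$. Expand the truncated function in $L^2(\mathbb R)$ as $\sum_kb_kv_k$. Its $L^2$ norm is $O(L)$. Together with (A.10) and (A.15), this gives $|b_k|\le CL\min(1,\delta z_0^{-k/2})$. The seminorm $Q^{1/2}$ is continuous on $L^2(\mathbb R)$, so (A.16) yields

$$H_D\le C\delta+CL\sum_k\min(1,\delta z_0^{-k/2})\,z_1^{k/2}\le CL\,\delta^{1/\nu}.$$

Hence $m=\lceil n^{\nu+\epsilon}\rceil$ suffices, for every $\epsilon>0$.

*Lower bound.* Let $k$ be the largest odd integer with $z_1^k\ge n^{-1}\log n$. Let $F_0$ and $F_1$ have densities $\varphi_{\tau^2}$ and $(1+v_k/3)\varphi_{\tau^2}$. Both belong to $\mathcal M(\tau)$, because $v_k$ is odd and satisfies Cramér's bound. By (A.16), $nH_D^2\ge c_0\sqrt{\log n}\to\infty$. By (A.15), $\|f\|_2^2\asymp z_1^{\nu k}$. So (A.11) gives $H_L^2\le n^{-\nu+o(1)}$, which proves (ii).

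**Case (iii).** *Upper bound.* The exponential moment bound gives $\int_{|x|>CL}|f|\le\delta$. By (A.10), $H_D^2\le\int|f|\le C\delta L^2$. Thus $m=\lceil n^{2+\epsilon}\rceil$ suffices, for every $\epsilon>0$.

*Lower bound.* Let $F_0$ be uniform on a symmetric interval so short that $\int e^{a|z|}dF_0<K$. Put $\eta=n^{-1}\log n$ and $y=4\sqrt{\log n}$. Let $F_1$ be the mixture of $F_0$ and the point mass at $y$, with weights $1-\eta$ and $\eta$. Since $\eta e^{ay}\to0$, we have $F_1\in\mathcal T(a,K)$ for large $n$.

The probability that some observation in $\mathcal D_n$ exceeds $y/2$ tends to 0 under $F_0$ and to 1 under $F_1$. However $\|f\|_2\le C\eta$, so (A.11) gives $H_L^2\le n^{-2+o(1)}$. This proves (iii). ∎
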